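# A SHORT PROOF OF THE LIMIT THEOREM FOR TWO CROSS-VALIDATED BANDWIDTHS WITH ARMA ERRORS

Claude

*Autonomous unpublished manuscript*

Chu and Marron (1991) stated limiting distributions for the bandwidths chosen by modified and by partitioned cross-validation in kernel regression with an equally spaced design and ARMA errors. Both limits are derived here, under their assumptions, by one short argument based on a counting bound for cumulants and the Cauchy–Schwarz inequality. The printed statement needs two corrections. A factor is missing from the variance for partitioned cross-validation. Also, the exact centering may be replaced by its limit, as was done there, if and only if two explicit constants coincide or the second derivative of the regression function satisfies a mean square smoothness condition. Hölder continuity of order greater than $1/4$ is sufficient, and an example shows that order $1/4$ is not.

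*Key words and phrases.* Bandwidth selection, modified cross-validation, partitioned cross-validation, linear process, cumulants.

## 1. Introduction.

A kernel regression estimate depends heavily on its bandwidth, and cross-validation is a standard way of choosing the bandwidth from the data. When the errors are correlated, cross-validation confuses part of the noise with the regression function. See Chiu (1989) and Hart (1991) for this effect.

Chu and Marron (1991) compared two remedies. Modified cross-validation (MCV) predicts each observation without using it or its $l$ neighbors on either side. Partitioned cross-validation (PCV), due to Marron (1987), cross-validates within $g$ interlaced subsamples. Their Theorem 1 says that, for ARMA errors and fixed $l$ and $g$, the ratio of either bandwidth to the optimal one is asymptotically normal, with rate $n^{-1/10}$.

The published proof is a sketch. It obtains first order expansions from the moment inequalities of Whittle (1960), and then refers to the arguments of Härdle, Hall and Marron (1988) for MCV and of Marron (1987) for PCV, both written for independent data. That approach bounds moments of high order, makes the bounds uniform in the bandwidth by means of a fine grid, finds a preliminary rate for the selected bandwidth and then proves a separate central limit theorem (CLT). Benhenni, Girard and Louhichi (2022) give a detailed treatment of a related problem with martingale difference errors, using Burkholder-type inequalities, chaining and a martingale CLT. See also Rice (1984) and Chiu (1990) for independent errors, and Bhansali, Giraitis and Kokoszka (2007) for general CLTs for quadratic forms in linear processes.

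The proof given here uses none of these results. It rests on three observations.

1. MCV and PCV belong to one family of scores, so a single calculation covers both.
2. If the centered score and its first two derivatives have bounded variances at each fixed bandwidth, then the Cauchy–Schwarz inequality supplies all the uniformity that is needed. No grid, chaining or preliminary rate is required.
3. One count of connected graphs bounds every cumulant of the quadratic part of the score. The second cumulant gives the variance bounds, and the higher ones give normality. The count is unaffected by shifts of the indices, so it applies to a linear process just as it does to independent errors.

The devices themselves are classical. Linearizing the derivative of the score is as in Rice (1984) and Härdle, Hall and Marron (1988). The second observation is the one-dimensional Sobolev inequality. Proofs of normality by cumulants are standard in spectral analysis [Brillinger (1981)] and in combinatorial probability [Janson (1988)]. The only distributional limit theorem that we quote is the method of moments.

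The theorem cannot be proved exactly as printed, because one variance is misstated and the centering constants are not accurate enough for every regression function that the assumptions allow. We prove the CLT with an exact centering under the original assumptions, and we prove it with the printed centering in every case in which that version is true.

Section 2 defines the selectors and Section 3 states the results. Section 4 gives an example in which the printed centering fails. Complete proofs are in Section 5.

## 2. Regression model and bandwidth selectors.

The observations are

$$Y_j=m(x_j)+\varepsilon_j,\qquad x_j=j/n,\qquad j=1,\dots,n, \tag{2.1}$$

where the errors are stationary with mean 0 and autocovariance function $\gamma$. For a function $f$, write $f_h(u)=h^{-1}f(u/h)$. Given a kernel $K$ and a weight function $W$, the Nadaraya–Watson estimator and its mean average square error are

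$$\hat m(x)=\frac{\sum_iK_h(x-x_i)Y_i}{\sum_iK_h(x-x_i)},\qquad d_M(h)=n^{-1}\sum_jE\big(\hat m(x_j)-m(x_j)\big)^2W(x_j).$$

The optimal bandwidth $h_M$ is a minimizer of $d_M$.

For integers $l\ge0$ and $g\ge1$, define

$$\mathrm{CV}_{l,g}(h)=n^{-1}\sum_j\left[\frac{\sum_{|k|>l}K_h(gk/n)\,Y_{j+gk}}{\sum_{|k|>l}K_h(gk/n)}-Y_j\right]^2W(x_j), \tag{2.2}$$

where the inner sums are restricted to $1\le j+gk\le n$. Let $\hat h_{l,g}$ be $g^{-1/5}$ times a measurable minimizer of $\mathrm{CV}_{l,g}$. Let $h_{l,g}$ be $g^{-1/5}$ times a minimizer of $E\,\mathrm{CV}_{l,g}$.

For $g=1$, (2.2) is the leave-$(2l+1)$-out score. For $l=0$, it is the average of the ordinary cross-validation scores of the $g$ residue classes modulo $g$. The two selectors of Chu and Marron (1991) are therefore

$$\hat h_{\mathrm{MCV}(l)}=\hat h_{l,1},\qquad \hat h_{\mathrm{PCV}(g)}=\hat h_{0,g}.$$

## 3. Results.

The assumptions are numbered as in Chu and Marron (1991). Both $K$ and $W$ are regarded as functions on the whole line.

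(A.1) The function $m$ has a uniformly continuous second derivative on $(0,1)$.

(A.2) The kernel $K$ is a symmetric probability density which vanishes outside $[-1,1]$, and $K''$ is Lipschitz.

(A.3) The weight $W\ge0$ is Lipschitz and vanishes outside a closed subinterval of $(0,1)$.

(A.4) We have $\varepsilon_j=\sum_a\psi_ae_{j-a}$, where $\sum_a|\psi_a|<\infty$ and the $e_j$ are iid with mean 0 and finite moments of all orders.

(A.5) We have $\sum_k|k\gamma(k)|<\infty$ and $\Gamma=\sum_k\gamma(k)>0$.

(A.6) The integers $l$ and $g$ are fixed, and $n\to\infty$ through multiples of $g$.

(A.7) The function $d_M$ is minimized over $[\alpha n^{-1/5},\beta n^{-1/5}]$, and $\mathrm{CV}_{l,g}$ and its mean over $[\alpha(n/g)^{-1/5},\beta(n/g)^{-1/5}]$. Here $\alpha>0$ is so small and $\beta$ so large that the constants $C$ and $C_{l,g}$ below lie in $(\alpha,\beta)$.

The summability conditions in (A.4) and (A.5) are automatic for the causal ARMA errors of Chu and Marron, since $\psi_a$ and $\gamma(k)$ then decay geometrically.

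Put $\mu=\int u^2K(u)\,du$ and

$$B_2=\tfrac14\mu^2\int(m'')^2W,\qquad V=\Gamma\int K^2\int W,$$

$$V_{l,g}=\Big[\sum_k\gamma(gk)\int K^2-4K(0)\sum_{k>l}\gamma(gk)\Big]\int W.$$

When these are positive, put

$$C=\Big[\frac V{4B_2}\Big]^{1/5},\qquad C_{l,g}=\Big[\frac{V_{l,g}}{4B_2}\Big]^{1/5},\qquad \rho=\frac{C_{l,g}}C.$$

Let $L(u)=-uK'(u)$ and $G=K*(K-L)-(K-L)$, where $*$ denotes convolution. The asymptotic variance is

$$\mathrm{VAR}_{l,g}=\rho^{-7}S_g\,\Gamma^{-9/5}C_M, \tag{3.1}$$

where

$$S_g=\sum_a\sum_d\gamma(a)\gamma(a+gd),\qquad C_M=\frac8{25}\,\frac{\int G^2\int W^2}{\big[4B_2(\int K^2)^9(\int W)^9\big]^{1/5}}.$$

Finally, for small $|y|$, let $\omega(y)=\int[m''(x+y)-m''(x)]^2W(x)\,dx$.

**THEOREM 1.** *Assume* (A.1)–(A.7), $B_2>0$ *and* $V_{l,g}>0$.

(i) *We have $h_{l,g}/h_M\to\rho$ and*

$$g^{2/5}n^{1/10}\big[\hat h_{l,g}/h_M-h_{l,g}/h_M\big]\Rightarrow N(0,\mathrm{VAR}_{l,g}). \tag{3.2}$$

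(ii) *We have*

$$g^{2/5}n^{1/10}\big[\hat h_{l,g}/h_M-C_{l,g}/C\big]\Rightarrow N(0,\mathrm{VAR}_{l,g}) \tag{3.3}$$

*if $gV_{l,g}=V$, or if*

$$h^{-1}\int_{-h}^h\omega(y)\,dy=o(h^{1/2})\qquad\text{as }h\to0. \tag{3.4}$$

*If neither condition holds, then the left side of* (3.3) *does not converge to any normal distribution with mean* 0.

REMARK 3.1. Theorem 1 of Chu and Marron (1991) consists of the cases $g=1$ and $l=0$ of (3.3), stated without either condition in (ii). Since $S_1=\Gamma^2$, we have $\mathrm{VAR}_{l,1}=\rho^{-7}\Gamma^{1/5}C_M$, which is their $\mathrm{VAR}_{\mathrm{MCV}(l)}$. For PCV, (3.1) gives

$$\mathrm{VAR}_{0,g}=\Big(\int K^2\Big)^{7/5}\frac{S_g\,\Gamma^{-2/5}C_M}{\big[\sum_k\gamma(gk)\int K^2-4K(0)\sum_{k>0}\gamma(gk)\big]^{7/5}}.$$

Their $\mathrm{VAR}_{\mathrm{PCV}(g)}$ lacks the first factor. The omission can be seen directly: MCV with $l=0$ and PCV with $g=1$ are the same procedure, but the two printed variances differ by this factor.

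REMARK 3.2. Condition (3.4) is mild. It holds if $m''$ is Hölder continuous of order $s>1/4$, since then $\omega(y)=O(|y|^{2s})$. The other condition, $gV_{l,g}=V$, holds for MCV when $\gamma(k)=0$ for all $k>l$. A threshold of one quarter of a derivative is familiar from the estimation of integrated squared density derivatives; see Bickel and Ritov (1988).

REMARK 3.3. By part (i), $\hat h_{l,g}/h_M\to C_{l,g}/C$ in probability whether or not (3.4) holds. The comparison of the asymptotic biases of MCV and PCV made by Chu and Marron is therefore unaffected. The extension to filters that are only square summable, mentioned in their Remark 3.4, is not considered here.

## 4. An example.

We show that (A.1)–(A.7) do not imply (3.3), for either selector. Take $K(u)=\frac{35}{32}(1-u^2)^3$ on $[-1,1]$, and any $W$ satisfying (A.3) with $W\ge1$ on $[1/4,3/4]$. Let the errors be Gaussian AR(1), so that $\gamma(k)=\gamma(0)\phi^{|k|}$.

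As $\phi\to0$, $V_{l,g}/V\to1$ uniformly in $l$ and $g$. Fix $\phi>0$ so small that $V_{l,g}>V/2$ for all $l$ and $g$. Then $gV_{l,g}>V$ for $g\ge2$, while $V_{l,1}<V$. Thus $V_{l,g}>0$ and $gV_{l,g}\ne V$ in every case.

Now let $m''$ be the Weierstrass function

$$m''(x)=\sum_{k\ge2}2^{-k/4}\cos(2^k\pi x).$$

It is Hölder continuous of order $1/4$, because $\sum_k2^{-k/4}\min(2,2^k\pi|y|)=O(|y|^{1/4})$. Hence (A.1) holds, and $B_2>0$. The increments of the different terms are orthogonal on $[1/4,3/4]$, so

$$\omega(y)\ge\sum_{k\ge2}2^{-k/2}\sin^2(2^{k-1}\pi y).$$

For $h=2^{-k}$, the $k$th term alone gives $h^{-1}\int_{-h}^h\omega\ge h^{1/2}$. So (3.4) fails, and by Theorem 1(ii), (3.3) fails for every $l$ and $g$.

## 5. Proofs.

Throughout, $n$ is large and

$$\delta=(g/n)^{1/5},\qquad \nu=\delta^{-4}=n\delta/g,\qquad \tau=(\nu/n)^{1/2}=g^{-2/5}n^{-1/10}.$$

Put $W_j=W(j/n)$ for every integer $j$. A product containing $W$ is taken to be 0 wherever $W$ vanishes.

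Recall that joint cumulants are multilinear, and vanish when their arguments split into two independent groups. The method of moments [Billingsley (1995), Section 30] is used in the following form: if centered random variables have variances tending to $\sigma^2$ and cumulants of each order $p\ge3$ tending to 0, then they converge in distribution to $N(0,\sigma^2)$.

**LEMMA 1.** *Let $q_{ir}$ be real numbers, depending on $n$, which vanish unless $1\le i\le n$ and $|r|\le2\beta\nu$. Put*

$$T=(n\nu)^{-1/2}\sum_{i,r}q_{ir}\,\varepsilon_i\varepsilon_{i+gr}.$$

(a) *For $p\ge2$, the $p$th cumulant of $T$ is at most $c_p\tau^{p-2}\max|q_{ir}|^p$ in absolute value, where $c_p$ depends neither on $n$ nor on the $q_{ir}$.*

(b) *Suppose that the $q_{ir}$ are uniformly bounded, that $q_{ir}=q_{i+gr,-r}$, and that $q_{ir}=W_if(r/\nu)+o(1)$ uniformly in $i$ and $|r|>l$, where $f$ is continuous with compact support. Then*

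$$T-ET\Rightarrow N\Big(0,\ 2S_g\int W^2\int f^2\Big).$$

PROOF. (a) Substitute the series in (A.4), which converges in every $L^p$, and expand by multilinearity. The products of the $\psi$'s have total absolute value $(\sum|\psi_a|)^{2p}$, and the cumulants

$$\operatorname{cum}\big(e_{i_1-a_1}e_{i_1+gr_1-a_1'},\ \dots,\ e_{i_p-a_p}e_{i_p+gr_p-a_p'}\big) \tag{5.1}$$

are uniformly bounded. Since $(n\nu)^{-p/2}n\nu^{p-1}=\tau^{p-2}$, it is enough to show that (5.1) is nonzero for only $O(n\nu^{p-1})$ admissible choices of $(i_s,r_s)_{s\le p}$, uniformly in the shifts $a_s,a_s'$.

Regard the two subscripts in each argument of (5.1) as the ends of an edge, possibly a loop. If the resulting graph is disconnected, (5.1) vanishes by independence. If some subscript occurs only once, (5.1) vanishes because $Ee_j=0$. So we need only count connected graphs with at most $p$ vertices.

There are finitely many patterns of equalities among the $2p$ subscripts. Fix one, together with a spanning tree of its graph. The vertex $i_1-a_1$ has $n$ possible values. Moving along the tree, each further vertex has $O(\nu)$ possible values, because the ends of edge $s$ differ by $gr_s+a_s-a_s'$. The vertices determine all the $(i_s,r_s)$, and the count follows.

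(b) By (a) and the method of moments, only the limit of the variance remains to be found. We have

$$\begin{aligned}\operatorname{Cov}(\varepsilon_i\varepsilon_{i+gr},\varepsilon_j\varepsilon_{j+gs})={}&\gamma(j-i)\gamma(j-i+gs-gr)+\gamma(j+gs-i)\gamma(j-i-gr)\\&+\kappa\sum_a\psi_{i-a}\psi_{i+gr-a}\psi_{j-a}\psi_{j+gs-a},\end{aligned}$$

where $\kappa$ is the fourth cumulant of $e_0$. For each $i$, the absolute values of the last term sum over $r,j,s$ to at most $|\kappa|(\sum|\psi_a|)^4$. The first two terms contribute equally to the variance, by the substitution $(j,s)\mapsto(j+gs,-s)$. Hence

$$\operatorname{Var}T=2\sum_{a,d}\gamma(a)\gamma(a+gd)\Big[(n\nu)^{-1}\sum_{i,r}q_{ir}\,q_{i+a,r+d}\Big]+O(\nu^{-1}).$$

The bracket is uniformly bounded. For fixed $a$ and $d$, it differs by $o(1)$ from a Riemann sum for $\int W^2\int f^2$. Dominated convergence completes the proof. □

**PROOF OF THEOREM 1(i).** Write $h=t\delta$, with $t\in[\alpha,\beta]$. To treat a function and its derivatives together, we use the following convention: *for nonrandom functions of $t$, the symbols $O$ and $o$ refer to the norm*

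$$\|f\|=\sup|f|+\sup|f'|+\tfrac12\sup|f''|$$

*on $[\alpha,\beta]$, and are uniform in all other variables.* Since $\|f_1f_2\|\le\|f_1\|\,\|f_2\|$, such estimates can be multiplied, and $1+O(\nu^{-1})$ can be inverted, as for numbers.

By (A.2), $K_t(u)=t^{-1}K(u/t)$ is bounded in this norm, is Lipschitz in $u$ with respect to it, and vanishes for $|u|\ge\beta$. Any function of $u$ with these three properties has Riemann sums of mesh $\nu^{-1}$ within $O(\nu^{-1})$ of its integral, even if a bounded number of terms is omitted.

*Step 1: The weights.* If $W_j\ne0$, the restriction $1\le j+gk\le n$ in (2.2) has no effect. The weight given to $Y_{j+gk}$ is then

$$w_k=K_t(k/\nu)\,1\{|k|>l\}\Big/\sum_{|i|>l}K_t(i/\nu).$$

These weights are symmetric, sum to 1 and vanish for $|k|\ge\beta\nu$. The denominator is $\nu(1+O(\nu^{-1}))$. Therefore $\sum_k\|w_k\|=O(1)$, and

$$\begin{aligned}\nu w_r&=K_t(r/\nu)+O(\nu^{-1})&&\text{for }|r|>l,\\ \nu\sum_kw_kw_{k+r}&=(K*K)_t(r/\nu)+O(\nu^{-1})&&\text{for all }r.\end{aligned} \tag{5.2}$$

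Put $b_j=\sum_kw_km(x_{j+gk})-m(x_j)$ and $v_j=\sum_kw_k\varepsilon_{j+gk}$. Subtracting from the score a term free of $t$, and multiplying by $\nu$, we see that minimizing $\mathrm{CV}_{l,g}(t\delta)$ is the same as minimizing

$$F(t)=\frac\nu n\sum_jW_j\big[b_j^2+2b_j(v_j-\varepsilon_j)+v_j^2-2v_j\varepsilon_j\big]. \tag{5.3}$$

*Step 2: The mean.* Let $x$ range over the closed interval in (A.3). The functions

$$\zeta(x,u)=\delta^{-2}\big[m(x+\delta u)-m(x)-\delta u\,m'(x)\big]$$

are uniformly bounded and uniformly Lipschitz in $u\in[-\beta,\beta]$, by (A.1). Since $x_{j+gk}=x_j+\delta k/\nu$, symmetry of the weights and (5.2) give

$$\delta^{-2}b_j=\sum_kw_k\,\zeta(x_j,k/\nu)=A(x_j)+O(\nu^{-1}), \tag{5.4}$$

where

$$A(x)=\delta^{-2}\int K_t(u)\big[m(x+\delta u)-m(x)\big]du=\tfrac12\mu t^2m''(x)+o(1). \tag{5.5}$$

Define the integrated squared bias $B(h)=\int(K_h*m-m)^2W$, and put

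$$R(t)=\nu B(t\delta)=\int A^2W=B_2t^4+o(1). \tag{5.6}$$

Differentiation under the integral in (5.5) shows that $\partial A/\partial x=O(\delta^{-1})$. So $n^{-1}\sum_jW_jA(x_j)^2$ is within $O((n\delta)^{-1})=O(\nu^{-1})$ of $R(t)$. By (5.4), the same is true of $(\nu/n)\sum_jW_jb_j^2$.

Next, replacing $r/\nu$ by 0 on the right sides of (5.2) changes them by $O(|r|/\nu)$. Hence, by (A.5),

$$\nu E(v_j^2-2v_j\varepsilon_j)=t^{-1}\Big[\sum_r\gamma(gr)\int K^2-2K(0)\sum_{|r|>l}\gamma(gr)\Big]+O(\nu^{-1}).$$

It follows that $\bar F=EF$ satisfies

$$\bar F(t)=R(t)+V_{l,g}/t+O(\nu^{-1}). \tag{5.7}$$

The same calculation with $g=1$, with no lags omitted and without the term $v_j\varepsilon_j$, gives

$$n^{4/5}d_M(tn^{-1/5})=n^{4/5}B(tn^{-1/5})+V/t+O(\nu^{-1}). \tag{5.8}$$

*Step 3: The fluctuation.* Collecting the linear and the quadratic terms in (5.3), we get

$$F=\bar F+\tau Z,\qquad Z=2n^{-1/2}\sum_{i=1}^n\xi_i\varepsilon_i+T-ET.$$

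Here $T$ is as in Lemma 1, and

$$\xi_i=\delta^{-2}\sum_kw_k\big(W_{i-gk}b_{i-gk}-W_ib_i\big),$$

$$q_{ir}=\nu\sum_kW_{i-gk}w_kw_{k+r}-\nu(W_i+W_{i+gr})w_r.$$

By (5.4), (5.5) and the uniform continuity of $Wm''$, we have $\xi_i=o(1)$. Since $\sum|\gamma(k)|<\infty$, the linear part of $Z$ and its first two derivatives have variances tending to 0, uniformly in $t$.

The $q_{ir}$ are $O(1)$ and have the support and symmetry required in Lemma 1. Applying part (a), with $p=2$, to $T$, $T'$ and $T''$, we conclude that

$$\sup_tE\big[Z(t)^2+Z'(t)^2+Z''(t)^2\big]=O(1). \tag{5.9}$$

Because $W$ is Lipschitz, (5.2) also gives

$$q_{ir}=W_i\,(K*K-2K)_t(r/\nu)+O(\delta)\qquad\text{for }|r|>l.$$

Now $\partial K_t/\partial t=t^{-1}(L-K)_t$, so $\partial(K*K-2K)_t/\partial t=-2t^{-1}G_t$. Thus part (b) applies to $T'$ with $f=-2t^{-1}G_t$, and for each fixed $t$,

$$Z'(t)\Rightarrow N\Big(0,\ 8t^{-3}S_g\int W^2\int G^2\Big). \tag{5.10}$$

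*Step 4: The minimizer.* Let $D^2=\int_\alpha^\beta(Z^2+Z'^2+Z''^2)\,dt$. By (5.9), $D=O_p(1)$. By the Cauchy–Schwarz inequality,

$$\sup|Z|\le cD,\qquad |Z'(s)-Z'(t)|\le D\,|s-t|^{1/2}, \tag{5.11}$$

where $c$ depends only on $\beta-\alpha$.

Let $\hat t$, $\bar t$ and $t_M$ be $n^{1/5}$ times $\hat h_{l,g}$, $h_{l,g}$ and $h_M$, so that $\hat t$ minimizes $F$ and $\bar t$ minimizes $\bar F$. By (5.6), (5.7) and (5.11), $\bar F$ converges in norm, and $F$ converges uniformly in probability, to $B_2t^4+V_{l,g}/t$. This function has the unique minimizer $C_{l,g}$, at which its second derivative is $20B_2C_{l,g}^2$. Hence $\bar t\to C_{l,g}$, and $\hat t\to C_{l,g}$ in probability. Likewise $t_M\to C$ by (5.8), and so $h_{l,g}/h_M\to\rho$.

With probability tending to 1, $\hat t$ and $\bar t$ are interior points of $[\alpha,\beta]$. Then, by the mean value theorem and (5.11),

$$\begin{aligned}0=F'(\hat t)&=\bar F'(\hat t)-\bar F'(\bar t)+\tau Z'(\hat t)\\&=\big[20B_2C_{l,g}^2+o_p(1)\big](\hat t-\bar t)+\tau\big[Z'(C_{l,g})+o_p(1)\big].\end{aligned}$$

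The left side of (3.2) equals $(\hat t-\bar t)/(\tau t_M)$. By (5.10), it is asymptotically normal with mean 0 and variance

$$\frac{8C_{l,g}^{-3}S_g\int W^2\int G^2}{(20B_2C_{l,g}^2C)^2}=\frac8{25}\,\rho^{-7}\,\frac{S_g\int W^2\int G^2}{(4B_2V^9)^{1/5}}=\mathrm{VAR}_{l,g}.\qquad\square$$

**PROOF OF THEOREM 1(ii).** Put $\Delta_n=\log[h_{l,g}/(\rho h_M)]$. Medians converge when the limiting distribution is normal. So, by part (i), the left side of (3.3) has a normal limit with mean 0 if and only if $\Delta_n=o(n^{-1/10})$, and in that case (3.3) holds. The rest of the proof is nonrandom.

*Step 1: Reduction to the bias.* For small $h$, let $\theta(h)=\log[B'(h)/(4B_2h^3)]$, so that $R'(t)=4B_2t^3\exp\theta(t\delta)$. The intervals $[\alpha\delta,\beta\delta]$ cover all small $h>0$. Hence (5.6) shows that $\theta$ is well defined, and that $\theta(h)\to0$ and $h\theta'(h)\to0$ as $h\to0$.

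The derivatives of (5.7) and (5.8) vanish at $\bar t$ and $t_M$, respectively. This gives

$$\bar t^{\,5}\exp\theta(\bar t\delta)=C_{l,g}^5+O(\nu^{-1}),\qquad nh_M^5\exp\theta(h_M)=C^5+O(\nu^{-1}). \tag{5.12}$$

Let $\lambda=g^{1/5}\rho=(gV_{l,g}/V)^{1/5}$. Then $\bar t\delta=\lambda h_M\exp\Delta_n$, so $\theta(\bar t\delta)=\theta(\lambda h_M)+o(1)\Delta_n$. Taking logarithms in (5.12) and subtracting, we get

$$(5+o(1))\Delta_n=\theta(h_M)-\theta(\lambda h_M)+O(\nu^{-1}).$$

This settles the case $gV_{l,g}=V$, in which $\lambda=1$.

Suppose that $\lambda\ne1$. Then $\Delta_n=o(n^{-1/10})$ if and only if

$$\theta(h)-\theta(\lambda h)=o(h^{1/2}) \tag{5.13}$$

along the sequence $h=h_M$. By (5.12) and $h\theta'(h)\to0$, successive values of $h_M$ have ratio $1+O(h_M^4)$, and the left side of (5.13) varies by $O(h_M^4)$ between them. So (5.13) holds along this sequence if and only if it holds as $h\to0$ without restriction. By summation along a geometric progression with ratio $\min(\lambda,\lambda^{-1})$, that is equivalent to

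$$\theta(h)=o(h^{1/2}). \tag{5.14}$$

*Step 2: Equivalence of (5.14) and (3.4).* Taylor's formula with integral remainder gives

$$A(x)=\int P(t,u)\,m''(x+\delta u)\,du,\qquad P(t,u)=\int_{|u|}^\infty(v-|u|)K_t(v)\,dv,$$

and $\int P(t,u)\,du=\frac12\mu t^2$. By the identity $2ab=a^2+b^2-(a-b)^2$, a change of variables and (A.3),

$$\int m''(x+y)\,m''(x+z)W(x)\,dx=\int(m'')^2W-\tfrac12\omega(y-z)+O(|y|+|z|).$$

Substituting these in $R=\int A^2W$, we obtain

$$R(t)=B_2t^4-\tfrac12\int Q(t,u)\,\omega(\delta u)\,du+O(\delta), \tag{5.15}$$

where $Q(t,\cdot)=P(t,\cdot)*P(t,\cdot)$. The function $Q$ is $O(1)$ in our norm and vanishes for $|u|\ge2\beta$. It is also continuous, nonnegative and positive at $u=0$.

If (3.4) holds, then (5.15) gives $R(t)=B_2t^4+o(\delta^{1/2})$ in norm. Differentiating in $t$ gives (5.14).

Conversely, if (5.14) holds, integrating $B'$ from 0 gives $B(h)=B_2h^4+o(h^{9/2})$. Then (5.15) at $t=\alpha$, together with $\omega\ge0$, shows that $\int_{-c\delta}^{c\delta}\omega=o(\delta^{3/2})$ for some $c>0$. Since $\int_{-h}^h\omega$ is monotone in $h$ and the ratio of successive values of $\delta$ tends to 1, (3.4) follows. □
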